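# THE LIMIT LAWS OF QUADRATIC MEASURES OF DEVIATION AND OF U-STATISTICS OF ANY FIXED DEGREE

Claude

*Autonomous unpublished manuscript*

## Summary

We determine all limit laws of U-statistics of a fixed degree $k$ in $n$ independent and identically distributed observations. The kernel and the distribution of the observations may change arbitrarily with $n$, and no moment is assumed to exist. The limits are the laws of polynomials of degree at most $k$, suitably completed, in a sequence of normal variables and a Poisson process whose finite subsets carry independent labels. For $k=1$ this is Khintchine's theorem. It follows that a limit law is either normal or has tails at least as heavy as $\exp(-Ct\log t)$. Rosenblatt's measures of deviation and of dependence belong to the cases $k=2$ and $k=4$.

AMS 2020 subject classification: Primary 60F05; Secondary 60G09, 60G55, 62G20.

## 1. Introduction

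Given a sample $X_1,\dots,X_n$ from a density $f$ in the plane, consider the estimate

$$f_n(x)=(nh^2)^{-1}\sum_{j=1}^n W\Big(\frac{x-X_j}{h}\Big). \tag{1}$$

When $W$ is a product, let $g_{1n}$ and $g_{2n}$ be the corresponding estimates of the marginal densities. Rosenblatt [22] studied

$$T_n=nh^2\int(f_n-f)^2a\,dx,\qquad T_n'=nh^2\int(f_n-g_{1n}g_{2n})^2a\,dx \tag{2}$$

and used Poissonization to obtain normal limits when $W$ has compact support. Ghorai [7] corrected a step of the argument and admitted more weight functions by truncating them. We ask what the limits can be when the conditions on the weight function, the density and the bandwidth are dropped. Since $T_n$ and $T_n'$ are U-statistics of degrees two and four, the question is which laws are limits of U-statistics whose kernels vary with $n$.

For degree one the answer is Khintchine's theorem: the limits are the infinitely divisible laws [9]. For higher degrees several kinds of limit are known.

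- A fixed square integrable kernel leads to a Wiener chaos (Rubin and Vitale [23], Dynkin and Mandelbaum [5]). Conditions under which this persists for varying kernels are given in [27].
- Sufficient conditions for normal limits are due to Hall [10], de Jong [3], and Döbler, Kasprzak and Peccati [4]. Silverman and Brown [24] obtained Poisson limits, and Jammalamadaka and Janson [12] infinitely divisible ones.
- Bhattacharya, Mukherjee and Mukherjee [1] described the limits of quadratic forms with coefficients 0 and 1 in sparse Bernoulli variables. Limits of sampled sparse graphs are described in [2] through Kallenberg's representation of exchangeable random measures in the plane [14].
- Herry, Malicet and Poly [11] found the limits of polynomials of bounded degree in independent copies of one fixed variable with all moments finite. In particular, a limit of Gaussian polynomials is a Gaussian polynomial.

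The last two groups of results are the closest to ours. To our knowledge the full class of limits has not been determined before, even for degree two. We determine it for every degree. Poissonization and truncation remain the starting point. The theorems are in Section 2 and their proofs in Section 3.

## 2. Main results

Only the following is assumed.

(A1) For each $n$, the variables $X_1,\dots,X_n$ are independent and identically distributed in a standard Borel space. The space and the distribution may depend on $n$.

(A2) The integer $k\ge1$ is fixed, and $\psi_n$ is a symmetric measurable real function of $k$ variables.

Put

$$U_n=\sum_{i_1<\dots<i_k\le n}\psi_n(X_{i_1},\dots,X_{i_k}). \tag{3}$$

Every symmetric statistic that is a sum of functions of at most $k$ observations has this form. In particular, centering and norming constants can be absorbed in $\psi_n$.

The limits are built from three independent objects:

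- independent standard normal variables $Z=(Z_1,Z_2,\dots)$;
- the points $\tau_1<\tau_2<\cdots$ of a Poisson process of rate one on $(0,\infty)$;
- independent *labels* $\zeta_I$, uniform on $[0,1]$, one for each finite set $I$ of at least two indices.

For a tuple $j=(j_1,\dots,j_r)$ of distinct indices, let $\tau_j=(\tau_{j_1},\dots,\tau_{j_r})$, and let $\zeta_j$ list the labels of the subsets of $j$. A *simple polynomial of degree at most $k$* is a finite sum of terms

$$p(Z)\sum_{j}\varphi(\tau_j,\zeta_j),\qquad 0\le r\le k. \tag{4}$$

Here $p$ is a polynomial of degree at most $k-r$ in finitely many $Z_i$, and $\varphi$ is bounded and measurable with bounded support. For $r=0$ the sum is a constant.

Let $\mathscr C_k$ be the closure in $L^2$ of these polynomials. Let $\mathscr C_k^{\rm loc}$ consist of the variables $S$ such that, for every $\varepsilon>0$, some $S'\in\mathscr C_k$ satisfies $P(S\ne S')<\varepsilon$.

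THEOREM 1. *Assume* (A1) *and* (A2).

(i) *Let $U_n^1,U_n^2,\dots$ be statistics of the form* (3) *in the same sample, each with second moments bounded in $n$. Every joint limit in distribution, along any subsequence, is the joint law of a sequence of elements of $\mathscr C_k$.*

(ii) *Every element of $\mathscr C_k$ is the limit in distribution of statistics* (3) *with bounded second moments.*

The main result needs no moments.

THEOREM 2. *For a probability law on the line, the following are equivalent.*

(i) *It is the limit, along a subsequence, of the laws of statistics* (3) *satisfying* (A1) *and* (A2).

(ii) *It is such a limit along the full sequence.*

(iii) *It is the law of an element of $\mathscr C_k^{\rm loc}$.*

Thus all the limits live on one fixed space, and the degree does not increase in the limit.

For example, let $J_1$ and $J_2$ denote single and double integrals with respect to the compensated process $(\tau_i)$. The elements of $\mathscr C_1$ are $c+\sum b_iZ_i+J_1(\varphi)$, and their laws are the infinitely divisible laws with finite variance. Splitting (4) into orthogonal parts shows that the elements of $\mathscr C_2$ are

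$$
\begin{aligned}
c&+\sum_i b_iZ_i+\sum_{i,j}c_{ij}(Z_iZ_j-\delta_{ij})+J_1(\varphi_0)+\sum_iZ_iJ_1(\varphi_i)\\
&+J_2(\varphi)+\sum_{i<j}\chi(\tau_i,\tau_j,\zeta_{\{i,j\}}),
\end{aligned}\tag{5}
$$

where $\int_0^1\chi(s,t,u)\,du=0$ and $\sum b_i^2+\sum c_{ij}^2+\sum\|\varphi_i\|_2^2+\|\varphi\|_2^2+\|\chi\|_2^2<\infty$.

The next theorem extends a classical property of infinitely divisible laws [25].

THEOREM 3. *Let $S$ have one of the laws in Theorem* 2. *Then either $S$ is normal, possibly degenerate, or there is a constant $C$ such that*

$$P(|S|>t)\ge\exp(-Ct\log t)\quad\text{for all large }t. \tag{6}$$

*Consequently, under* (A1) *and* (A2), *if ${\rm E}U_n=0$, ${\rm E}U_n^2=1$ and $\sup_n{\rm E}\exp(\varepsilon|U_n|^{1+\varepsilon})<\infty$ for some $\varepsilon>0$, then $U_n\to N(0,1)$ in distribution.*

COROLLARY. *Let $W$ and $f$ be square integrable and let $a$ be bounded, of any sign. All three may vary with $n$, and the bandwidths are arbitrary. The possible limit laws of $T_n$, after any centering and norming, are exactly the laws of the elements of $\mathscr C_2^{\rm loc}$. Every such limit law of $T_n'$ is the law of an element of $\mathscr C_4^{\rm loc}$.*

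## 3. Proofs of the theorems

By (A1) we may take the $X_i$ uniform on $E=[0,1]$. Let $\mu$ be $n$ times Lebesgue measure on $E$, and let $\eta$ be a Poisson process with intensity $\mu$, regarded as a finite set. The index $n$ is usually suppressed. Let $\Lambda$ be the measure on finite subsets of $E$ that equals $\mu^r/r!$ on sets of size $r$ and gives mass one to the empty set.

A *kernel* of order $j$ is a measurable function $g$ on $E^j$, set equal to zero on the diagonals. The integral $I_j(g)$ with respect to $j$ copies of $\eta-\mu$ is defined pathwise, by expanding the product. We write $\|g(x_I,\cdot)\|$ for the $L^2(\mu^{j-|I|})$ norm when the variables indexed by $I$ are held fixed.

We first quote three known results.

LEMMA 1 (see [16], [26]).

(i) *For $F\ge0$,*

$${\rm E}\sum_{K\subset\eta}F(K,\eta\setminus K)=\int{\rm E}F(K,\eta)\,\Lambda(dK). \tag{7}$$

(ii) *Integrals of different orders are orthogonal, and ${\rm E}I_j(g)^2\le j!\|g\|^2$, with equality for symmetric $g$.*

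(iii) *For bounded kernels, $I_i(g)I_j(g')$ is the sum of the integrals of all contractions of $g$ and $g'$. A contraction is formed by matching some variables of $g$ with variables of $g'$, and integrating some of the matched variables with respect to $\mu$.*

(iv) *Put $\Delta_xF(\eta)=F(\eta\cup\{x\})-F(\eta)$. Let $\eta_t$ be obtained by keeping each point of $\eta$ with probability $t$ and adding an independent Poisson process of intensity $(1-t)\mu$. For bounded $F$ and $G$,*

$${\rm Cov}(F(\eta),G(\eta))=\int_0^1\!\!\int{\rm E}[\Delta_xF(\eta_t)\Delta_xG(\eta)]\,\mu(dx)\,dt. \tag{8}$$

Fix a free ultrafilter on the integers, and write $\lim$ for the limit along it. Let $(\Omega_n,P_n)$ be measure spaces with bounded total masses. Their ultraproduct $\Omega$ consists of the sequences $(\omega_n)$, two of which are identified if they agree on a member of the ultrafilter. Measurable functions $F_n$ on $\Omega_n$ define a function $\lim F_n$ on $\Omega$. Functions and sets that arise in this way are called *internal*. Elek and Szegedy [6] used this construction for limits of hypergraphs.

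LEMMA 2 (Loeb [18], Keisler [15]). *The set $\Omega$ carries a complete finite measure $P$ with the following properties.*

(i) *Internal functions are measurable, and $\int\lim F_n\,dP=\lim\int F_n\,dP_n$ if $(F_n)$ is bounded in $L^p$ for some $p>1$.*

(ii) *Measurable sets and bounded measurable functions agree almost everywhere with internal ones. A null set is contained in internal sets of arbitrarily small measure.*

(iii) *On an ultraproduct of product spaces, almost all sections of an integrable function are integrable, and its integral equals either iterated integral.*

By (i), the limits of tight sequences of random variables have the limiting joint distribution. Products of limit spaces below always mean ultraproducts of the product spaces.

LEMMA 3 (Aldous and Hoover; see [14], Chapter 7). *Let $(A_J)$ be an array with values in a Borel space, indexed by the nonempty sets of at most $k$ positive integers. Suppose that its law is invariant under permutations of the integers, and that its restrictions to disjoint sets of integers are independent. Then it has the law of an array*

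$$\big(\varphi_{|J|}((\zeta_I)_{\emptyset\ne I\subset J})\big)_J,$$

*where the $\varphi_r$ are measurable and do not depend on the ordering of $J$, and the $\zeta_I$ are independent and uniform.*

We shall separate a kernel into a part carried by rare configurations and a part to which no finite configuration contributes. Call a sequence of kernels *tame* if $\|g(x_I,\cdot)\|$ is bounded uniformly in $n$, $I$ and $x_I$. This includes the $L^2$ norm and the supremum norm. Call it *diffuse* if, in addition,

$$\lim\ \sup_{I\ne\emptyset,\ x_I}\|g(x_I,\cdot)\|=0 .$$

With $x,y,z,w$ denoting blocks of variables, a contraction $g''(x,y,z)=\int g(x,y,w)g'(x,z,w)\,d\mu(w)$ satisfies

$$|g''(x,y,z)|\le\|g(x,y,\cdot)\|\,\|g'(x,z,\cdot)\|. \tag{9}$$

Square this and integrate first over the free variables in $z$. If $g$ and $g'$ are tame, then $g''$ is tame and $\|g''\|\le C\|g\|$, with $C$ depending only on $g'$. If both are diffuse, then $g''$ is diffuse, and $\lim\|g''\|=0$ when the block $x$ is nonempty. By Lemma 1(iii), integrals of tame kernels have bounded moments of all orders.

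A *rare system* $\mathcal B$ is a sequence of measurable families of nonempty subsets of $E$, of bounded size, such that

$$\sup_{n,D}\Lambda\{L:L\cup D\in\mathcal B\}<\infty .$$

Equivalently, the indicator of its members of each size is tame. If $\mathcal B$ and $\mathcal B'$ are rare, so are

$$
\begin{aligned}
\mathcal B\vee\mathcal B'&=\{K\cup K':K\in\mathcal B,\ K'\in\mathcal B'\},\\
\mathcal B[\varepsilon]&=\{D\ne\emptyset:\Lambda\{L:L\cup D\in\mathcal B\}\ge\varepsilon\},\\
\mathcal B_\theta&=\{L\ne\emptyset:L\cap\theta=\emptyset,\ L\cup D\in\mathcal B\text{ for some }D\subset\theta\},
\end{aligned}
$$

where $\theta$ has bounded size. For the first, integrate over $K'\setminus K$ and then over $K$. For the second, use Markov's inequality. The third is immediate.

The first property and (7) show that the number of members of $\mathcal B$ in $\eta$ has bounded moments. Hence (7) holds in the limit spaces when $K$ is restricted to a rare system. This follows from Lemma 2(i) for bounded internal $F$, and then from Lemma 2(ii) for measurable $F\ge0$. We shall often use two consequences.

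(P) *A property of almost every $K\in\mathcal B$ holds almost surely for all members of $\mathcal B$ in $\eta$. An almost sure property of $\eta$ holds almost surely for $\eta\cup K$, for almost every $K\in\mathcal B$.*

Let $g(x,y)$ be a tame kernel on $E^i\times E^l$. If $i>0$, suppose that it vanishes unless $\{x_1,\dots,x_i\}$ belongs to some rare system. Put

$$T_{i,l}(g)=\int g\,d\eta^i\,d(\eta-\mu)^l .$$

Call this statistic *elementary* if $\lim\sup_{x,y_I}\|g(x,y_I,\cdot)\|=0$ for every nonempty set $I$ of $y$-variables, the supremum being taken for each $n$. An elementary statistic can be written

$$\sum_{K\subset\eta}Y(K,\eta\setminus K),\qquad Y(K,\cdot)=I_l(g_K). \tag{10}$$

Here $K$ runs over the members of size $i$ of a rare system, or $K=\emptyset$ if $i=0$. The kernels $g_K$ are symmetric and diffuse, uniformly in $K$.

LEMMA 4. *Let $\mathscr E$ be the closed linear span in $L^2(\Omega)$ of the limits of elementary statistics with $i+l\le k$. If $j\le k$ and $\|g\|$ is bounded, then $\lim I_j(g)\in\mathscr E$.*

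PROOF. We first show, by induction on $l$, that $\lim T_{i,l}(g)\in\mathscr E$ for all kernels as above with $i+l\le k$. For $l=0$ the statistic is elementary.

Write $\eta=(\eta-\mu)+\mu$ in the $x$-variables. Then $T_{i,l}(g)$ becomes a sum of multiple integrals of contractions of $g$ with the indicator of the rare system. By (9),

$${\rm E}T_{i,l}(g)^2\le C\|g\|^2, \tag{11}$$

where $C$ depends only on that system and on $k$.

Let $g_\varepsilon$ equal $g$ where $\|g(x,y_I,\cdot)\|\le\varepsilon$ for all nonempty $I$, and zero elsewhere. Then $g-g_\varepsilon=\sum_Ig^I$, where $|g^I|\le|g|$ and $g^I$ is supported by

$$\{(x,y_I):\|g(x,y_I,\cdot)\|>\varepsilon\}.$$

This set has a tame indicator by Chebyshev's inequality. Expanding $\eta$ in the variables $y_I$ gives

$$T_{i+|I|,\,l-|I|}(g^I)=T_{i,l}(g^I)+\sum_{\emptyset\ne I'\subset I}T_{i,\,l-|I'|}\Big(\int g^I\,d\mu(y_{I'})\Big).$$

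The kernels in the sum are tame by (9). Every term except $T_{i,l}(g^I)$ has fewer than $l$ compensated variables. Therefore $\lim T_{i,l}(g-g_\varepsilon)\in\mathscr E$.

Put $b=\inf_\varepsilon\lim\|g_\varepsilon\|^2$. Choose $\varepsilon_n$ with $\lim\varepsilon_n=0$ so slowly that $\lim\|g_{\varepsilon_n}\|^2=b$. Then $T_{i,l}(g_{\varepsilon_n})$ is elementary. The supports are nested, so

$$\lim\|g_\varepsilon-g_{\varepsilon_n}\|^2=\lim\|g_\varepsilon\|^2-b,$$

which tends to zero with $\varepsilon$. By (11) the induction is complete.

Now suppose only that $\|g\|$ is bounded. Let $g^{(M)}$ equal $g$ where $\|g(x_I,\cdot)\|\le M$ for all nonempty $I$, and zero elsewhere. It is tame. The remainder is a sum of kernels $g^I$ with $|g^I|\le|g|$, each supported by a condition $x_I\in C_I$ with $\mu^{|I|}(C_I)\le\|g\|^2/M^2$. By (7),

$${\rm E}|I_j(g^I)|\le C\int_{C_I}\|g(x_I,\cdot)\|\,d\mu(x_I)\le C\|g\|^2/M .$$

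So the variables $\lim I_j(g^{(M)})\in\mathscr E$ converge in $L^1$ to $\lim I_j(g)$. They are bounded in $L^2$ and $\mathscr E$ is weakly closed, which proves the lemma.

Let $\mathscr D_l$ be the space of the variables $\lim I_l(g)$ with $g$ diffuse, and let $H_p$ be the monic Hermite polynomials. The next lemma is a counterpart of the Gaussian theorem of [11]. Its proof uses vanishing contractions, as in Nualart and Peccati [20].

LEMMA 5. *There are independent standard normal variables $e_\gamma\in\mathscr D_{w(\gamma)}$, $\gamma\in\Gamma$, with weights $w(\gamma)\ge1$, such that $\mathscr D_l$ is the closed span of the products*

$$\prod_\gamma H_{\alpha_\gamma}(e_\gamma),\qquad\sum_\gamma\alpha_\gamma w(\gamma)=l .$$

*The set $\Gamma$ may be uncountable. If $e_\gamma=\lim I_w(z)$ and $Y=\lim I_l(g)$ with symmetric diffuse kernels, then the derivative of $Y$ with respect to $e_\gamma$ is zero for $w>l$, and otherwise*

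$$\partial_\gamma Y=\frac{l!}{(l-w)!}\lim I_{l-w}\Big(\int z(x)g(x,\cdot)\,d\mu^w(x)\Big). \tag{12}$$

PROOF. The spaces $\mathscr D_l$ are orthogonal. They are closed by a diagonal argument. Indeed, let $g^s$ be symmetric diffuse kernels with $\lim\|g^s-g^{s+1}\|<2^{-s}$. For each $n$, take the largest $s\le n$ for which the first $s-1$ of these inequalities hold at $n$ and all norms of $g^s$ with a variable held fixed are at most $1/s$; take the zero kernel if there is none. The resulting sequence is diffuse and represents the limit.

By (9), the product formula for limits of diffuse integrals retains only those contractions in which all matched variables are integrated. Mixed moments are therefore sums over pairings of the variables, with no pair inside one kernel.

Let $\mathscr H_l$ be the orthogonal complement in $\mathscr D_l$ of all $\lim I_l(u\otimes v)$, where $u$ and $v$ are diffuse of positive orders. Take $\lim I_l(z)\in\mathscr H_l$ with $z$ symmetric. For $0<r<l$, let $\sigma$ be the norm of $z$ as an operator from $L^2(\mu^{l-r})$ to $L^2(\mu^r)$. We claim that $\lim\sigma=0$.

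Otherwise, take unit singular functions with $u=\sigma^{-1}\int zv$ and $v=\sigma^{-1}\int zu$. They are diffuse by the Cauchy–Schwarz inequality. But $\langle z,u\otimes v\rangle=\sigma$, contrary to the definition of $\mathscr H_l$.

Consider a mixed moment of elements of the spaces $\mathscr H_l$. Suppose a pairing joins some, but not all, variables of one kernel to a second kernel. The contraction of these two has vanishing norm by the claim, so repeated use of the Cauchy–Schwarz inequality shows that the pairing contributes zero. The remaining pairings match whole kernels in pairs, and give the moments of a Gaussian family. Hence $\bigoplus_{l\ge1}\mathscr H_l$ is a Gaussian space. Let $(e_\gamma)$ be the union of orthonormal bases of the $\mathscr H_l$.

Let $\mathscr P_l$ be the closed span of the monomials in the $e_\gamma$ of weight at most $l$. The product formula gives $\mathscr P_l\subset\mathscr D_0\oplus\dots\oplus\mathscr D_l$. The reverse inclusion follows by induction. The variable $\lim I_l(u\otimes v)$ differs from $\lim I_r(u)\cdot\lim I_{l-r}(v)$ by terms of lower order. This product lies in $\mathscr P_l$, because the $L^2$ and $L^4$ norms are equivalent on Gaussian polynomials of bounded degree. Thus $\mathscr D_l=\mathscr P_l\ominus\mathscr P_{l-1}$, which is the first assertion.

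By the recursion $xH_p=H_{p+1}+H_p'$, the component of $e_\gamma Y$ in $\mathscr D_{l-w}$ is $\partial_\gamma Y$. The product formula identifies this component as (12).

For a rare system $\mathcal B$, let $\Theta(\eta)$ be the union of its members contained in $\eta$. This set is almost surely finite in the limit space. Call $\theta$ *covered* if $\Theta(\theta)=\theta$. The nonempty covered sets of any bounded size form a rare system.

LEMMA 6. *Let $\Phi(\theta,\eta)$ be the limit of uniformly bounded measurable functions. Suppose that, for almost every covered $\theta$ and almost every $L\in\mathcal B_\theta$,*

$$\Phi(\theta,\eta\cup D)=\Phi(\theta,\eta)\quad\text{a.s. for all }D\subset L. \tag{13}$$

*If $\eta'$ is an independent copy of $\eta$, then*

$${\rm E}\,\Phi(\Theta(\eta),\eta\setminus\Theta(\eta))={\rm E}\,\Phi(\Theta(\eta),\eta').$$

PROOF. Let $V_\theta$ be the indicator that $\eta$ contains no member of $\mathcal B_\theta$. For covered $\theta$, this says that $\Theta(\eta\cup\theta)=\theta$. By (7), the difference of the two sides is the integral of ${\rm Cov}(V_\theta,\Phi(\theta,\cdot))$ over the covered sets.

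Apply (8) for each $n$. We can bound $|\Delta_xV_\theta(\eta_t)|$ by the number of sets $K\subset\eta_t$ with $K\cup\{x\}\in\mathcal B_\theta$. Each point of $\eta_t$ belongs to $\eta$ independently with probability $t$. So (7), applied to the process with these marks, bounds the absolute value of the covariance by

$$\int_{\mathcal B_\theta}\sum_{x\in L}\ \sum_{D\subset L\setminus\{x\}}{\rm E}\,|\Phi(\theta,\eta\cup D\cup\{x\})-\Phi(\theta,\eta\cup D)|\,\Lambda(dL).$$

The measure of $\mathcal B_\theta$ is bounded, so the limit is zero by (13).

### 3.1. *Proof of Theorem* 1

Choose the ultrafilter to contain the subsequence in question.

*Step 1. Poissonization.* By Hoeffding's decomposition, a statistic (3) with bounded second moment is a bounded constant plus, for $1\le j\le k$, the sum of a symmetric completely degenerate kernel $g_j$ over ordered tuples of distinct observations. The norms $\|g_j\|$ in $L^2(\mu^j)$ are bounded.

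As in [5] and [22], replace $n$ by an independent Poisson variable $N$ with mean $n$. The $j$th sum becomes $I_j(g_j)$. With $(n)_j$ denoting the falling factorial, the mean square of the change is

$$j!\,n^{-j}\|g_j\|^2\,{\rm E}|(N)_j-(n)_j|=O(n^{-1/2}).$$

By Lemma 4, all the variables $\lim U_n^m$ lie in the closed span of countably many limits of elementary statistics. Write these as in (10), with functions $Y^1,Y^2,\dots$. It suffices to show that their joint law is that of a sequence in $\mathscr C_k$, since limits in $L^2$ of linear combinations can then be taken on both spaces. From here through Step 6 we work in the limit spaces.

*Step 2. Separation of the rare and diffuse parts.* If a finite set $D$ is added to $\eta$, then $I_l(g_K)$ changes by a sum of integrals in which at least one variable of $g_K$ is held fixed. Since $g_K$ is diffuse,

$$Y^m(K,\eta\cup D)=Y^m(K,\eta)\quad\text{a.s.} \tag{14}$$

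Take finitely many $m$, and let $\Theta$ correspond to the union of their rare systems. By (14) and (7), we may replace $\eta\setminus K$ by $\eta\setminus\Theta(\eta)$ in (10). Apply Lemma 6 to bounded continuous functions of the sums $\sum_{K\subset\theta}Y^m(K,\eta)$. It shows that our statistics have the same joint law as

$$S^m=\sum_{K\subset\eta}Y^m(K,\eta'),\qquad m=1,2,\dots. \tag{15}$$

*Step 3. The normal variables.* Apply Lemma 5 to $\eta'$. Each $Y^m(K)=Y^m(K,\cdot)$ is a function of the countably many $e_\gamma$ for which $\partial_\gamma Y^m(K)\ne0$. Also,

$$\sum_\gamma\|\partial_\gamma Y^m(K)\|_2^2\le k\|Y^m(K)\|_2^2 .$$

By (12), the derivatives are jointly measurable in $(K,\eta')$. Integrating over $K$ shows that

$$\Gamma_0=\Big\{\gamma:\int\|\partial_\gamma Y^m(K)\|_2^2\,\Lambda(dK)>0\text{ for some }m\Big\}$$

is countable. Denote the $e_\gamma$ with $\gamma\in\Gamma_0$ by $Z_1,Z_2,\dots$. By construction:

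(Q) *If $\Gamma'$ is countable and disjoint from $\Gamma_0$, then for almost every $K$ no $Y^m(K)$ depends on the $e_\gamma$ with $\gamma\in\Gamma'$.*

A statistic with $K=\emptyset$ is thus a limit of polynomials of degree at most $k$ in $Z$ alone. For the others, expand

$$Y^m(K)=\sum_\alpha H_\alpha(Z)\,Y^m_\alpha(K), \tag{16}$$

where $H_\alpha$ is a product of Hermite polynomials and $Y_\alpha^m(K)$ depends only on variables outside $\Gamma_0$. If $Y^m$ has order $l$, only terms with $|\alpha|\le l$ occur.

The coefficients have versions that are jointly measurable in $(K,\eta')$. To see this, expand first in $Z_1,\dots,Z_s$ only. Solving a triangular system expresses those coefficients through finitely many derivatives of $Y^m(K)$ and polynomials in $Z$. They are therefore jointly measurable by (12). As $s\to\infty$ they converge in $L^2$ for each $K$, with bounded norms. By Lemma 2(iii) they converge in $L^2$ of the joint space.

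*Step 4. The Poisson points.* Take a countable collection of rare systems that contains those of the $Y^m$ and is closed under $\mathcal B\mapsto\mathcal B[1/s]$ for $s=1,2,\dots$. Call a set *special* if it belongs to one of these systems. A *root* is a special set with no special proper subset. Every special set contains a root.

The expected number of pairs $K\in\mathcal B$, $K'\in\mathcal B'$ in $\eta$ whose intersection is nonempty and outside $\mathcal B[\varepsilon]$ is at most $2^k\varepsilon\Lambda(\mathcal B')$. This follows from (7) on integrating first over $K\setminus K'$. Letting $\varepsilon\to0$, we obtain:

(R) *Almost surely, the intersection of two special subsets of $\eta$ is empty or special.*

Thus distinct roots in $\eta$ are disjoint, and a root that meets a special set is contained in it.

Partition the roots into measurable sets $R_1,R_2,\dots$, each contained in one rare system, and discard the null sets among them. We call the index the *type* of a root. Let $\nu$ be the restriction of $\Lambda$ to the roots. If $\nu=0$, there are almost surely no special sets in $\eta$, and part (i) is proved. So assume that $\nu\ne0$.

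Since distinct roots are disjoint, (7) gives

$${\rm E}\sum_{\xi_1,\dots,\xi_r}F(\xi,\eta,\eta')=\int{\rm E}F(\xi,\eta\cup\xi_1\cup\dots\cup\xi_r,\eta')\,\nu^r(d\xi), \tag{17}$$

where the sum is over ordered tuples of distinct roots in $\eta$.

For a nonempty finite set $J$ of roots, put

$$A_J^{m,\alpha}(\eta,\eta')=\sum_K Y_\alpha^m(K,\eta'), \tag{18}$$

the sum being over the special $K\subset\eta$ whose set of roots is exactly $J$. Such a set has $|K|\ge|J|$. Hence $A_J^{m,\alpha}=0$ unless

$$|J|+|\alpha|\le k. \tag{19}$$

Let $\xi_1,\dots,\xi_r$ be independent of $(\eta,\eta')$ and of each other, with a common law whose density with respect to $\nu$ is a positive constant on each $R_c$. Evaluate (18) in $\eta\cup\xi_1\cup\dots\cup\xi_r$ for the subsets $J$ of $\{\xi_1,\dots,\xi_r\}$, and record the types as well. By (P) and (R), the entry for $J$ is unaffected by the $\xi_i$ outside $J$. The laws obtained for different $r$ are therefore consistent. They define an exchangeable array, indexed as in Lemma 3, with values in a countable product of lines.

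*Step 5. Disjoint parts of this array are independent.* Put $\xi=(\xi_1,\dots,\xi_r)$ and $\bar\xi=(\xi_{r+1},\dots,\xi_{2r})$. Let $F(\xi,\eta,\eta')$ and $G(\bar\xi,\eta,\eta')$ be bounded measurable functions of finitely many coordinates of the two corresponding subarrays.

Fix $(\xi,\bar\xi)$ outside a null set. Let $\mathcal L$ consist of the nonempty sets $L$ that, together with some of the roots in $\xi$, form a set $K$ of the kind summed in the coordinates used by $F$. Define $\bar{\mathcal L}$ in the same way for $G$. These are measurable subfamilies of rare systems of the form $\mathcal B_\theta$. By Lemma 2(ii) and (P), we may take them to be rare systems. Denote the associated unions by $\Theta$ and $\bar\Theta$. Then $F$ and $G$ depend on $\eta$ only through $\Theta(\eta)$ and $\bar\Theta(\eta)$, respectively.

Almost surely no member of $\mathcal L$ in $\eta$ meets a member of $\bar{\mathcal L}$ in $\eta$. Otherwise, by (R), two special sets with disjoint sets of roots would contain a common root. By (P), this separation persists when a set covered by $\mathcal L$ is added to $\eta$.

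If $\theta$ is covered and $L\in\mathcal L_\theta$, then $\theta\cup L$ is covered. So for almost all such pairs,

$$\bar\Theta(\eta\cup D)=\bar\Theta(\eta)\quad\text{a.s. for }D\subset L.$$

Lemma 6 therefore applies to every bounded internal function of $(\theta,\bar\Theta(\eta))$. Also $\bar\Theta(\eta\setminus\Theta(\eta))=\bar\Theta(\eta)$ almost surely. It follows that $(\Theta(\eta),\bar\Theta(\eta))$ has the law of $(\Theta(\eta),\bar\Theta(\eta''))$, where $\eta''$ is a further independent copy. This equality extends from internal to measurable functions by Lemma 2(ii), since both laws are absolutely continuous with respect to $\Lambda\times\Lambda$ by (7). Integrating over $(\xi,\bar\xi)$ gives

$${\rm E}[F(\xi,\eta,\eta')G(\bar\xi,\eta,\eta')]={\rm E}[F(\xi,\eta,\eta')G(\bar\xi,\eta'',\eta')]. \tag{20}$$

Now fix $(\xi,\eta)$. As a function of $\eta'$, the variable $F$ depends on the $e_\gamma$ in a countable set $\Gamma'$ disjoint from $\Gamma_0$. By (Q) and (P), for almost every $(\bar\xi,\eta'')$ the variable $G$ depends on none of them. The expectation over $\eta'$ on the right of (20) therefore factorizes. By Lemma 2(iii), (20) equals ${\rm E}F\cdot{\rm E}G$.

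*Step 6. Identification.* Lemma 3 now represents the array by functions $\varphi_r^{m,\alpha}$ of uniform variables. The type of the $i$th root is a function of $\zeta_{\{i\}}$.

Mark off consecutive intervals of lengths $\nu(R_1),\nu(R_2),\dots$ on the half line. Choose a measurable map $\kappa$ that sends the uniform law on the $c$th interval to the conditional law of $\zeta_{\{1\}}$ given type $c$. On the space of Section 2, ignore any points outside these intervals and put $\zeta_{\{i\}}=\kappa(\tau_i)$. The functions $\varphi_r^{m,\alpha}$ then attach an array to the points $\tau_i$.

By (17) and the same formula for $(\tau_i)$, the two arrays have a common property. For any bounded function of a subarray on $r$ points of types at most $c$, its sum over all $r$-tuples has the same expectation in both.

Put

$$V^{m,\alpha,c}=\sum_{J:\ \text{all types}\ \le c}A_J^{m,\alpha}.$$

Let $\Psi$ be a bounded function of finitely many of these sums, involving only types at most $c$. For a finite set $J$ of roots, let $\Psi(J)$ be its value when only the roots in $J$ are retained. By inclusion and exclusion,

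$$\Psi=\sum_J\ \sum_{I\subset J}(-1)^{|J\setminus I|}\Psi(I),$$

where $J$ runs over all sets of roots in $\eta$ of types at most $c$. The inner sum is bounded by $2^{|J|}\sup|\Psi|$. The expected number of such $J$ of size $r$ is $\nu(R_1\cup\dots\cup R_c)^r/r!$. We may therefore take expectations term by term. Hence the $V^{m,\alpha,c}$ have the same joint law in the two constructions.

In both constructions they are independent of $Z$. In the original one, this is because for fixed $\eta$ they depend only on variables outside $\Gamma_0$.

The number of terms in (15) has finite moments, and $\|Y^m(K)\|_2$ is bounded. By (16) and dominated convergence, $S^m$ is a limit in $L^2$ of finite sums of the variables $H_\alpha(Z)V^{m,\alpha,c}$. The same bounds and (17) show that $\varphi_r^{m,\alpha}$ is square integrable when the types are bounded. Truncating these functions and using (19), we see that the counterparts of $H_\alpha(Z)V^{m,\alpha,c}$ belong to $\mathscr C_k$. This proves (i).

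*Step 7. The converse.* Consider a simple polynomial involving $Z_1,\dots,Z_d$. Let $X_i=(G_i,t_i,w_i)$ have independent components, with $G_i$ standard normal in $\mathbb R^d$, $t_i$ uniform on $[0,n]$ and $w_i$ uniform on $[0,1]$. In (4), replace $Z$ by $n^{-1/2}\sum G_i$, the $\tau_i$ by the $t_i$, and $\zeta_I$ by the fractional part of $n\prod_{i\in I}w_i$. The result has the form (3).

A nontrivial integer combination of the monomials $\prod_{i\in I}w_i$ has a density. By the Riemann–Lebesgue lemma, any finite collection of the new labels is asymptotically independent and uniform. The points $t_i$ in a bounded interval converge in total variation to the Poisson process. So the statistic converges in law to the simple polynomial. Its fourth moments are bounded, so its second moments converge too. A diagonal argument proves (ii).

### 3.2. *Proof of Theorem* 2

We show that a tight sequence of U-statistics agrees, with high probability, with one that has bounded second moments. The randomization follows Giné and Zinn [8], and the successive truncation follows Latała and Zinn [17]. In this subsection $c$ and $C$ are positive constants depending only on $k$. The words "large" and "small" also refer only to $k$.

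LEMMA 7. *Let $G\ge0$ be a finite symmetric measurable function of $k$ variables. Suppose that its sum over the $k$-subsets of a sample of size $n$ from a law $Q$ exceeds one with probability at most $\delta$. If $n$ is large and $\delta$ is small, there are symmetric sets $B_j$ of $j$-tuples, $1\le j\le k$, such that*

$$n^jQ^j(B_j)\le C\delta,\qquad n^k\int_{\rm good}G\,dQ^k\le C. \tag{21}$$

*Here a tuple is good if none of its subtuples lies in any $B_j$.*

PROOF. We describe a construction for a function $G$ of $d\le k$ variables and a level $M$. Put $G_{d+1}=G$. For $j=d,\dots,1$, let

$$b_j(x)=n^{d-j}\int G_{j+1}(x,y)\,Q^{d-j}(dy),\qquad C_j=\{x:b_j(x)>M\},$$

and let $G_j$ be $G_{j+1}$ restricted to the tuples with no subtuple in $C_j$. Put $b_0=n^d\int G_1\,dQ^d$.

Fix a $j$-tuple $x$, with $0\le j\le d$. Let $\Sigma_x$ be the sum of $G_{j+1}(x,\cdot)$ over a sample of size between $2^{-k-1}n$ and $n$. Then ${\rm E}\Sigma_x\ge cb_j(x)$. Grouping pairs of terms by their overlap gives ${\rm E}\Sigma_x^2\le C(b_j(x)^2+Mb_j(x))$, because all sections with more than $j$ variables fixed have already been truncated. By the Paley–Zygmund inequality,

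$$P(\Sigma_x\ge cb_j(x))\ge c\,\frac{b_j(x)}{b_j(x)+M}. \tag{22}$$

Apply this to the given $G$, with a constant $M$ such that $cM>1$. For small $\delta$, (22) forces $b_0\le M$. If the first half of the sample contains a tuple $x\in C_j$, apply (22) to the second half. This shows that the first half contains such a tuple with probability at most $C\delta$.

It remains to prove a covering statement. If a sample contains a tuple from a symmetric set $B$ of $d$-tuples with probability at most $C\delta$, then every tuple of $B$ has a subtuple in sets satisfying the first inequality of (21). We use induction on $d$.

Apply the construction to the indicator of $B$, with $M=1$. The new set $C_d$ is empty. As before, half of the sample contains a tuple from a new set $C_j$, $j<d$, with probability at most $C\delta$. These sets are covered by induction. What remains of $B$ is $\{G_1=1\}$, and (22) gives $n^dQ^d(G_1=1)=b_0\le C\delta$. The sample is halved at most $k$ times in all, so the lemma follows.

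LEMMA 8. *Let $U$ have the form* (3) *and satisfy $P(|U|>t)\le\delta$, with $t>0$, $n$ large and $\delta>0$ small. There is a statistic $U'$ of the same form with*

$$P(U\ne U')\le C\delta,\qquad{\rm E}U'^2\le C\delta^{-k}t^2 .$$

PROOF. We use induction on $k$. A statistic of degree zero is constant, and the assertion is then clear. Let $k\ge1$ and $t=1$, and put

$$\nabla\psi(x,x')=\sum_{I\subset\{1,\dots,k\}}(-1)^{|I|}\psi(x'_I,x_{I^c}).$$

Take an independent second sample $(X_i')$, and choose between $X_i$ and $X_i'$ by independent random signs. Given the pairs, the resulting copy of $U$ is a multilinear polynomial of degree at most $k$ in the signs. Its coefficients of degree $k$ are the values of $2^{-k}\nabla\psi$.

The fourth moment of such a polynomial is at most $9^k$ times the square of its second moment [21]. So its absolute value exceeds half its $L^2$ norm with probability at least $c$. Hence Lemma 7 applies to $G=4^{-k-1}(\nabla\psi)^2$ on the sample of pairs, with $C\delta$ in place of $\delta$.

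By Fubini's theorem and Markov's inequality, we can fix one $k$-tuple $x'$ such that

$$n^{|I|}P\big((X_I,x_I')\in B_{|I|}\big)\le C\delta\quad(I\ne\emptyset),\qquad n^k{\rm E}\,\tilde\psi(X_1,\dots,X_k)^2\le C .$$

Here $\tilde\psi(x)=\nabla\psi(x,x')$ if $(x,x')$ is good, and $\tilde\psi(x)=0$ otherwise. Outside an event of probability $C\delta$, the functions $\tilde\psi$ and $\nabla\psi(\cdot,x')$ agree on all ordered tuples of distinct observations.

Now $\nabla\psi(\cdot,x')$ differs from $\psi$ by functions of fewer than $k$ variables. Likewise, $\tilde\psi$ differs from its completely degenerate projection by such functions. Sum over ordered tuples and divide by $k!$. Outside the exceptional event,

$$U=U^*+U^{**},$$

where $U^*$ has degree $k$ and ${\rm E}U^{*2}\le C$, while $U^{**}$ has degree $k-1$. It follows that $P(|U^{**}|>2\delta^{-1/2})\le C\delta$. The induction hypothesis applied to $U^{**}$ proves the lemma.

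Suppose now that $U_n$ converges in law along a subsequence. By tightness and Lemma 8 there are, along that subsequence, statistics $U_n^m$ with bounded second moments and $P(U_n\ne U_n^m)\le2^{-m}$. By Theorem 1, along a further subsequence they converge jointly to variables $S^m\in\mathscr C_k$.

The diagonal in the plane is closed, so

$$P(S^m\ne S^{m'})\le2^{-m}+2^{-m'}.$$

Hence $S^m$ is almost surely constant for large $m$. Its limit belongs to $\mathscr C_k^{\rm loc}$ and has the required law. Thus (i) implies (iii).

Theorem 1(ii) and a diagonal argument show that (iii) implies (ii). Clearly (ii) implies (i).

### 3.3. *Proof of Theorem* 3

By Theorem 2 we may take $S\in\mathscr C_k^{\rm loc}$. It is then a limit in probability of simple polynomials.

Fix a rational $T>0$. Let $\omega$ consist of $Z$ and the points beyond $T$, with the labels of their subsets. Take independent uniform points $t_1,t_2,\dots$ in $[0,T]$, and independent labels for all the new subsets. For finite $I$, let $S(I)$ be the value of $S$ when the points $t_i$, $i\in I$, are added to $\omega$. Its law is the conditional law of $S$ given $|I|$ points in $[0,T]$.

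Almost surely, $I\mapsto S(I)$ is a multilinear polynomial of degree at most $k$ in the indicators of $i\in I$. This holds for simple polynomials and passes to limits in probability.

Suppose first that $S(\{1\})=S(\emptyset)$ almost surely for every $T$. Then deleting $\tau_1$ does not change $S$. The law after deletion is absolutely continuous with respect to the original law, so the deletion can be repeated. Thus, for every $T$, the variable $S$ is a function of $\omega$. Given $Z$, it is independent of every simple polynomial, and hence of itself. So $S$ is a function of $Z$.

Take a sequence of simple polynomials converging almost surely to $S$, and fix a typical value of $(\tau,\zeta)$. This exhibits $S$ as a limit in probability of Gaussian polynomials of degree at most $k$. Such a limit belongs to the sum of the Wiener chaoses of orders at most $k$. If its highest nonzero component has order $d\ge2$, then $P(|S|>t)\ge\exp(-Ct^{2/d})$ for large $t$. Both facts are in [13], Chapter 6. So either $S$ is normal or (6) holds.

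In the remaining case, after a change of sign if necessary, there are $T$ and $b>0$ such that

$$q=P(S(\{1\})-S(\emptyset)>b)>0 .$$

Given $\omega$, the differences $S(\{i\})-S(\emptyset)$ are independent and identically distributed. By Jensen's inequality, the first $N$ of them all exceed $b$ with probability at least $q^N$.

We use the symmetrization argument of Nisan and Szegedy [19]. The polynomial

$$p\mapsto\sum_{I\subset\{1,\dots,N\}}p^{|I|}(1-p)^{N-|I|}S(I)$$

has degree at most $k$, and its derivative at zero is the sum of those $N$ differences. By Markov's inequality for polynomials on $[0,1]$, this derivative is at most $2k^2\max_I|S(I)|$. Therefore

$$q^N\le\sum_IP\Big(|S(I)|>\frac{bN}{2k^2}\Big)\le P\Big(|S|>\frac{bN}{2k^2}\Big)\sum_{j=0}^N\binom Nj\frac{e^Tj!}{T^j}.$$

The last sum is at most $\exp(N\log N+O(N))$, which proves (6).

Under the conditions of the final assertion, the sequence is tight. Every subsequential limit has mean zero and variance one, and violates (6). It is therefore standard normal.

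### 3.4. *Proof of the Corollary*

Expanding the squares in (2) gives statistics of the form (3), of degrees two and four. So Theorem 2 applies.

For the converse, any kernel of degree two can be approximated in probability, for each $n$, by a step function on a partition of $E$ into $L$ cells. Let the cells have probabilities $p_l$ and counts $N_l$. Since $\sum N_l=n$, the resulting statistic is a quadratic form

$$\sum_{m=1}^L\varepsilon_m\Big(\sum_{l=1}^Lw_{ml}N_l\Big)^2,\qquad\varepsilon_m=\pm1. \tag{23}$$

Let $B$ be the unit square and take $h=1$. Let $f=p_l$ on $B+(10l,0)$ and $a=n\varepsilon_m$ on $B+(0,10m)$, both being zero elsewhere. Let $W=w_{ml}$ on the square of side two centered at $(-10l,10m)$, and complete $W$ elsewhere so that its integral is one. Then $T_n$ equals (23). Theorem 2 now gives every law of $\mathscr C_2^{\rm loc}$ as a limit.

## 4. Concluding remarks

The normal limits of [22] and [7] correspond to the term $\sum b_iZ_i$ in (5). When their conditions are removed, the other terms of (5), with localization, account for every limit that the quadratic measure can have. Normal variables, Poisson points and labels also suffice in every higher degree.

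The results describe the class of limits. They do not give a criterion, in terms of the kernels, for convergence to a prescribed member of the class, and the representation of a given law is not unique. The degree is fixed throughout, and the observations within each sample are independent and identically distributed.
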